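# Adaptive Search under an Energy Constraint: Exact High-SNR Costs and Diversity for Power-Law Amplitude Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive search steers a fixed energy budget toward a small, unknown region of interest (ROI). Bashan, Raich, and Hero introduced a convex cost for this task and a two-step policy, ARAP, that never does worse than exhaustive search and approaches an oracle at high signal-to-noise ratio (SNR). For every fixed $T\ge2$, we find the exact leading term of the gap between the best $T$-step policy and the oracle. We assume Gaussian noise, independent cells with a common prior $p\le1/2$, and amplitudes whose joint law over the steps is a power law near zero. The SNR $s$ tends to infinity, under stated growth conditions on $p$ and the number of cells. The converse covers all adaptive allocations and all beam patterns with at most unit energy gain.

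A diversity order $d$ governs the answer. When only the ROI is charged, the oracle is approached if and only if $ps^d\to\infty$. When the background is charged too, at a smaller weight, the relative gap at fixed $p$ is asymptotic to a constant times $(\ln s/s)^d$. Truncated Gaussian amplitudes drawn afresh at each step have $d=(T-1)/2$, so the SNR threshold for the ROI cost falls from $p^{-2}$ for ARAP to $p^{-2/(T-1)}$. For the ROI cost with i.i.d. nonzero amplitudes and $T$ proportional to $s$, we also find the exact exponent of the gain.

## I. Introduction

Adaptive sampling uses early measurements to decide where later ones should be taken. It is most useful when the ROI is a small part of the scanned domain. This paper asks how close a search with a given number of steps can come to an oracle that knows the ROI.

In radar surveillance, a target's return may stay constant during a search or change from one scan to the next. Either way, the costly event is a return so weak that the target is mistaken for background. Further scans of a steady target see the same weak return. Further scans of a fluctuating target give it new chances to be noticed.

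Bashan et al. [1] allow the returns to depend on time. They derive ARAP, the best two-step policy with a uniform first step. Their Theorem 1 shows that its cost is at most that of exhaustive search. When only the ROI is charged, their asymptotic analysis gives the limiting gain $1/p$. These results do not say how much SNR is needed, or what further steps can achieve.

We make two contributions.

(i) For amplitude laws with a power law at the origin, Theorem 1 gives the high-SNR gap to the oracle, including its constant, for every fixed $T\ge2$ and every weight $\nu\in(1/2,1]$ in the cost of [1]. The prior $p$ may vanish as the SNR grows, provided the number of cells grows fast enough. For fluctuating returns, each added step strictly improves the exponent.

(ii) For $\nu=1$ and i.i.d. amplitudes with no atom at zero, Theorem 2 gives the exponent of the gain when $T$ is proportional to the SNR. An SNR of order $\ln(1/p)$ then yields the gain $p^{-1+o(1)}$.

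Section I-A reviews earlier work and Section II states the problem. Section III presents the policies and theorems, Section IV compares them with earlier guarantees, and Section V concludes. Longer proofs are in the appendices.

### A. Related work

The closest work is by Wei and Hero, who treat steady Gaussian amplitudes and an estimation version of the cost with $\nu=1$. In [2] they construct multistage policies that improve monotonically with the number of stages. In [3] they bound the two-stage gain from below using Chernoff coefficients. They obtain a rate of convergence to the oracle for fixed $p$, and a mean squared error gain of order $\sqrt s$ as $p\to0$. They leave tight bounds for $T>2$ as future work. For steady returns with $\nu=1$, our contribution is the converse and the constant, not the achievable orders.

Newstadt et al. consider moving targets with varying amplitudes [4] and targets of several classes [5]. Their bounds on the gain come from oracles that are told the target locations, and so do not measure the cost of finding them. Hitchings and Castañón [6] apply Lagrangian relaxation to the allocation problem, an idea that we also use.

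Repeated elimination of cells is studied for support recovery by Haupt et al. [7] and for spectrum sensing by Tajer et al. [8]. Arias-Castro et al. [9] and Castro [10] prove lower bounds for adaptive sensing by change of measure, as we do here.

The distinction between steady and fluctuating targets goes back to Swerling [11]. Wang and Giannakis [12] show that the diversity of a fading channel is set by the amplitude density near zero. We borrow that viewpoint. Theorem 2 draws on divergence-based sequential design [13], [14], and on Lorden's idea of following an efficient test with a rarely needed, larger one [15].

## II. Problem formulation

There are $Q$ cells with independent ROI indicators $I_i$, where $\Pr(I_i=1)=p\in(0,1/2]$. Let $\Psi=\{i:I_i=1\}$ and $N=|\Psi|$. A policy gives cell $i$ the energy $\lambda(i,k)\ge0$ at step $k=1,\dots,T$. The totals $\Lambda_i=\sum_k\lambda(i,k)$ must satisfy

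$$\sum_i\Lambda_i=B=Qs\quad\text{on every realization.}\tag{1}$$

The noise has unit variance, so $s$ is the SNR of exhaustive search. For $\nu\in[1/2,1]$, the cost of [1] is

$$J=\mathrm E\sum_i\frac{w_i}{\Lambda_i},\qquad w_i=\nu I_i+(1-\nu)(1-I_i),\tag{2}$$

with $0/0=0$. Put $Z=\sum_i\sqrt{w_i}$.

*Lemma 1:* For every allocation satisfying (1) and every $\gamma\ge0$,

$$\sum_i\frac{w_i}{\Lambda_i}-\frac{Z^2}{B}=\sum_i\frac{(\sqrt{w_i}-\gamma\Lambda_i)^2}{\Lambda_i}-B\Big(\gamma-\frac ZB\Big)^2.\tag{3}$$

*Proof:* Expand the squares and use (1). ∎

*Discussion:* Taking $\gamma=Z/B$ recovers the oracle bound $J\ge J_o:=\mathrm EZ^2/B$ of [1]. Exhaustive search costs $J_U=Q\,\mathrm Ew_1/s$, and we call $J_U/J$ the gain. For $\nu=1/2$ we have $J_U=J_o$, so there is nothing to gain. For $\nu=1$,

$$J_U=\frac{Qp}{s},\qquad J_o=J_U\Big(p+\frac{1-p}{Q}\Big).\tag{4}$$

### A. Energy allocation with energy constraint

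As in [1], step $k$ produces the observations

$$y_j(k)=\sum_ih_{ij}(k)\sqrt{\lambda(i,k)}\,\theta_i(k)I_i+n_j(k),\tag{5}$$

with i.i.d. standard Gaussian noise. The policy may choose both the energies and the beam pattern $H(k)=[h_{ij}(k)]$ as Borel functions of past observations. We require $\sum_jh_{ij}(k)^2\le1$ for each $i$, so that the beams create no energy.

Let $J_T$ be the infimum of (2) over these policies. Randomization does not change $J_T$, because (1) holds surely and some value of the random seed does at least as well as the average.

Only the first $m=T-1$ observations affect the cost. The vectors $(\theta_i(1),\dots,\theta_i(m))$ are i.i.d. over $i$ with law $\mu$, independently of the indicators and the noise.

*Assumption 1:* There are $d>0$ and a nonzero Borel measure $\mu_0$ on $\mathbb R^m$, finite on bounded sets, such that:

1. $\mu_0(rA)=r^{2d}\mu_0(A)$ for all $r>0$ and Borel sets $A$.
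2. For each $\epsilon>0$ there is $\delta>0$ with $(1-\epsilon)\mu_0\le\mu\le(1+\epsilon)\mu_0$ on $\{|u|\le\delta\}$.

We call $d$ the *diversity order*. Two examples with positive amplitudes are central.

- *Steady returns.* Here $\theta_i(k)=\xi_i$ for all $k$, and $\xi_i$ has a density asymptotic to $\kappa\xi^{\beta-1}$ as $\xi\downarrow0$. Then $d=\beta/2$.
- *Fluctuating returns.* Here $\mu$ has a density asymptotic to $\kappa\prod_ku_k^{\beta-1}$ as $u\to0$ in the positive orthant. Then $d=m\beta/2$.

Independent Rayleigh amplitudes fluctuate with $\beta=2$. A Gaussian vector truncated to the positive orthant fluctuates with $\beta=1$ whenever its covariance is nonsingular. Untruncated Gaussian amplitudes also satisfy Assumption 1, both in the steady case and with nonsingular covariance.

### B. Reduction to a single cell

A *rule* takes $m$ looks $y_k=\sqrt{\lambda_k}u_k+n_k$ at a vector $u\in\mathbb R^m$, and then names a finite total $\tau\ge\sum_k\lambda_k$. Each decision depends on earlier looks and on an independent seed. We write $P_u$ and $\mathrm E_u$ for its law and expectation, and $P_\mu=\int P_u\,\mu(du)$. An empty cell has $u=0$, and

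$$\frac{dP_u}{dP_0}=\exp\sum_k\Big(\sqrt{\lambda_k}\,u_ky_k-\tfrac12\lambda_ku_k^2\Big).\tag{6}$$

*Lemma 2:* Fix a policy and a cell $i$, and condition on all the other indicators. There is a rule such that $\Lambda_i$ has the law of $\tau$ under $P_0$ when $I_i=0$, and under $P_\mu$ when $I_i=1$.

*Proof:* The rule draws the other cells' amplitudes from its seed and simulates the policy. At step $k$ it sets $\lambda_k=\lambda(i,k)$ and lets $h$ be the column vector $(h_{ij}(k))_j$. It forms $hy_k+(\mathrm{Id}-hh')^{1/2}\xi$, with $\xi$ a fresh standard Gaussian vector, and adds the other cells' signals. This has the conditional law (5). Finally it sets $\tau=\Lambda_i$. ∎

*Lemma 3:* If $t=\mathrm E_0\tau\in(0,\infty)$ and $L>0$ is a likelihood ratio with respect to $P_0$, then $\mathrm E_0[L/\tau]\ge t^{-1}\exp(\mathrm E_0\ln L)$.

*Proof:* Use $t/\tau\ge e^{1-\tau/t}$ and Jensen's inequality. ∎

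To *scale a rule by $t$* is to multiply all its energies by $t$, keeping the same functions of the $y_k$. This multiplies $\mathrm E_0\tau$ by $t$ and turns $\mathrm E_u[1/\tau]$ into $t^{-1}\mathrm E_{\sqrt tu}[1/\tau]$. The product in the following definition is therefore unchanged by scaling:

$$K=\inf_{\text{rules: }0<\mathrm E_0\tau<\infty}(\mathrm E_0\tau)^{d+1}\int\mathrm E_u[1/\tau]\,\mu_0(du).\tag{7}$$

A *split* is a family of Borel functions $g_k(u_1,\dots,u_{k-1})\ge0$, $k\le m$, with $\sum_kg_k\le1$. Put $q_g(u)=\sum_kg_ku_k^2$ and

$$V=\inf_{\text{splits }g}\mu_0\{u:q_g(u)\le1\}.\tag{8}$$

The constants $K$ and $V$ depend only on $\mu_0$. Appendix I shows that both are positive and finite.

## III. Search policy

### A. Charging only the ROI

For $\nu=1$, we run one rule in every cell and cap the resulting requests at a common level. The inputs are a rule, a bound $\ell_0$ on its look energy $\sum_k\lambda_k$, and $\epsilon\in(0,1/2]$.

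*Algorithm 1:*

- *Step 1:* Run independent copies of the rule in all cells, with $H=\mathrm{Id}$. Abort if a round of looks would raise total spending above $(1-\epsilon/2)B$.
- *Step 2:* Let $\tau_i$ be the total named for cell $i$. Abort if $\sum_i\min(\tau_i,\ell_0)>B$.
- *Step 3:* Find the largest $\ell\in[\ell_0,\infty]$ with $\sum_i\min(\tau_i,\ell)\le B$. At step $T$, raise cell $i$ to $\min(\tau_i,\ell)$ and spread any leftover energy evenly.

After an abort, all remaining energy is spread evenly at step $T$.

*Lemma 4:* Let $\nu=1$, $pQ\ge1$, $0<x\le1-\epsilon$, and $\ell_0=Mxs$, where $Mpx\le\epsilon^2/4$. Suppose the rule satisfies $\mathrm E_0\tau\le xs/(1-p)$ and $\mathrm E_0\tau^2\le\ell_0^2$. Then, for any $\mu$, Algorithm 1 has cost

$$J\le J_o\Big(1+\frac{x}{(1-\epsilon)(1-x)}\Big)+J_U\Big(s\,\mathrm E_\mu[1/\tau]+\frac{8M^2x^2}{\epsilon^5Q}\Big).\tag{9}$$

*Proof:* Define the $\tau_i$ from uninterrupted copies of the rule. Put $S=\sum_{i\notin\Psi}\tau_i$ and $\mathcal G=\{S+N\ell_0\le(x+\epsilon^2)B\}$. On $\mathcal G$ there is no abort, because the total look energy is at most

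$$\sum_i\min(\tau_i,\ell_0)\le S+N\ell_0\le(1-\epsilon/2)B.$$

Without an abort, the realized cost is at most $\sum_{i\in\Psi}1/\tau_i+N/\ell$. If $\ell<\infty$, then $B=\sum_i\min(\tau_i,\ell)\le S+N\ell$. On $\mathcal G$ we also have $B-S\ge(1-\epsilon)(1-x)B$. Hence, on $\mathcal G$,

$$\frac N\ell\le\frac{N^2}{B-S}\le\frac{N^2}{B}+\frac{N^2S}{(1-\epsilon)(1-x)B^2}.$$

Independence gives $\mathrm E[N^2S]=Q(1-p)\,\mathrm E_0\tau\;\mathrm E(N-I_1)^2\le xB\,\mathrm EN^2$. This yields the first term of (9).

Off $\mathcal G$, either there is no abort and $\ell\ge s$, or every cell receives at least $\epsilon s/2$. The cost is then at most $\sum_{i\in\Psi}1/\tau_i+2N/(\epsilon s)$. Given $I_1=1$, the variable $S+N\ell_0$ has mean at most $xB+(1+pQ)\ell_0\le(x+\epsilon^2/2)B$ and variance at most $Q\ell_0^2$. Chebyshev's inequality gives

$$\mathrm E[N;\mathcal G^c]=Qp\Pr(\mathcal G^c\mid I_1=1)\le Qp\,\frac{4M^2x^2}{\epsilon^4Q}.$$

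Together with $\mathrm E\sum_{i\in\Psi}1/\tau_i=Qp\,\mathrm E_\mu[1/\tau]$, this proves (9). ∎

### B. Charging the background too

For $1/2<\nu<1$, define

$$z=p\sqrt\nu+(1-p)\sqrt{1-\nu},\quad a=\frac{s\sqrt{1-\nu}}{z},\quad\rho=(\sqrt\nu-\sqrt{1-\nu})^2,\quad\eta=\ln\frac{s^d}{p}.\tag{10}$$

For large $Q$ the oracle gives about $a$ to each background cell, so exploration up to that level is free. Note that $s\sqrt{1-\nu}\le a\le s$.

The inputs are $\epsilon\in(0,1/2]$ and a continuous split $g$ whose components are bounded below by some $c_0>0$. Put $a_-=(1-\epsilon)a$, $b=2(1+\epsilon)\eta$, and $r=b/a_-$.

*Algorithm 2:*

- *Step 1:* With $H=\mathrm{Id}$, take looks $\lambda_k=a_-g_k(\hat v_1,\dots,\hat v_{k-1})$ in each cell, where $\hat v_k=y_k/\sqrt{r\lambda_k}$.
- *Step 2:* Set $\hat w_i=\nu$ if cell $i$ has $\sum_ky_k^2>b$, and $\hat w_i=1-\nu$ otherwise. Let $\hat Z=\sum_i\sqrt{\hat w_i}$.
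- *Step 3:* If $\hat Z\le Qz/(1-\epsilon)$, raise cell $i$ to $B\sqrt{\hat w_i}/\hat Z$. Otherwise raise every cell to $s$.

Either choice in Step 3 gives each cell at least $a_-$, so the policy is feasible.

### C. Properties of the optimal energy allocation

We write $f_1\sim f_2$ when $f_1/f_2\to1$.

*Theorem 1:* Fix $T\ge2$, $\nu$, and a law $\mu$ satisfying Assumption 1. Let $s\to\infty$, with $p\in(0,1/2]$ and $Q$ allowed to vary with $s$.

(a) If $\nu=1$ and $pQ\to\infty$, then

$$J_T-J_o\sim J_U\Delta,\qquad\Delta=\min_{0<x<1}\Big\{\frac{px}{1-x}+\frac{K(1-p)^{d+1}}{s^d\,x^{d+1}}\Big\}.\tag{11}$$

(b) If $1/2<\nu<1$, $\eta/s\to0$, and $Q/\eta\to\infty$, then

$$J_T-J_o\sim Qp\,\frac\rho a\,V\Big(\frac{2\eta}{a}\Big)^d.\tag{12}$$

Both statements remain true if policies are restricted to $H=\mathrm{Id}$ and a uniform first step.

The proof is in Appendices II and III. In (11), $x$ is the fraction of the budget spent on the background. ARAP with $H=\mathrm{Id}$ is optimal in the restricted two-step class [1, Sec. III-A]. For $T=2$, the theorem therefore also gives the exact gap of ARAP.

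*Corollary 1:* Under the conditions of Theorem 1(a), $J_T/J_o\to1$ if and only if $ps^d\to\infty$. In that case

$$\frac{J_T}{J_o}-1\sim\frac{d+2}{d+1}\Big(\frac{(d+1)K(1-p)^{d+1}}{ps^d}\Big)^{1/(d+2)}.$$

If instead $ps^d\to0$, the optimal gain satisfies $J_U/J_T\sim s^d/K$.

*Proof:* Let $A=K(1-p)^{d+1}s^{-d}$. Then $\Delta\ge A$, and $J_o\sim pJ_U$ by (4). This proves necessity. If $A/p\to0$, the minimizer of $px+Ax^{-d-1}$ is $x_0=((d+1)A/p)^{1/(d+2)}\to0$. Hence $\Delta\sim\frac{d+2}{d+1}px_0$. If $p/A\to0$, trying $x=1-\sqrt{p/A}$ shows that $\Delta\sim A\sim Ks^{-d}$. ∎

*Proposition 1:* For steady returns, $V=\kappa/\beta$. For fluctuating returns,

$$V=\frac{\kappa\,m^d\,\Gamma(\beta/2)^m}{2^m\,\Gamma(d+1)},\qquad\kappa m^de^{m\mathrm E\ln\psi(n_1)}\le K\le e(d+1)\kappa m^d\big(\mathrm E\sqrt{\psi(n_1)}\big)^{2m},$$

where $\psi(y)=\int_0^\infty v^{\beta-1}e^{vy-v^2/2}dv$ and $n_1$ is standard Gaussian.

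The proof is in Appendix IV.

### D. A note on many-step search

Now drop Assumption 1, and let the amplitudes be i.i.d. over the steps with a fixed law that has no atom at zero. Define

$$L_\lambda(y)=\mathrm E_\theta\,e^{\sqrt\lambda\theta y-\lambda\theta^2/2},\qquad D(\lambda)=-\mathrm E\ln L_\lambda(n_1).$$

Thus $D(\lambda)$ is the Kullback–Leibler divergence of one look with energy $\lambda$. Let $\bar D$ be its least concave majorant on $[0,\infty)$.

*Theorem 2:* In this model, let $\nu=1$ and $pQ\ge1$. Suppose that $T\to\infty$, $s/T\to\lambda_0\in(0,\infty)$, and $T^{-1}\ln(1/p)\to r_0\in(0,\infty]$. Then

$$\frac1T\ln\frac{J_U}{J_T}\to\min\{r_0,\bar D(\lambda_0)\}.$$

The proof is in Appendix V. In particular, $T=\lceil\ln(1/p)/\bar D(\lambda_0)\rceil$ steps and $s=\lambda_0T$ give the gain $p^{-1+o(1)}$ as $p\to0$.

## IV. Comparison of search algorithms

### A. Achievable cost

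Table I lists the orders given by Theorem 1, under its growth conditions, for truncated Gaussian amplitudes. ARAP uses only the first observation, so fluctuation does not help it.

**Table I. Orders for truncated Gaussian amplitudes**

| Quantity | ARAP, or any fixed $T$ with steady returns | Fixed $T$ with fluctuating returns |
|---|---|---|
| SNR threshold for the oracle gain, $\nu=1$ | $p^{-2}$ | $p^{-2/(T-1)}$ |
| Gain far below the threshold, $\nu=1$ | $s^{1/2}$ | $s^{(T-1)/2}$ |
| $J/J_o-1$ at fixed $p$, $\nu=1$ | $s^{-1/5}$ | $s^{-(T-1)/(T+3)}$ |
| $J/J_o-1$ at fixed $p$, $1/2<\nu<1$ | $(\ln s/s)^{1/2}$ | $(\ln s/s)^{(T-1)/2}$ |

### B. The two-step constant

The theorem also improves the guarantee of [3] in that paper's own model. Let $T=2$ and $\nu=1$, and let $\theta$ be Gaussian with variance $\sigma_\theta^2$ and density $\kappa$ at zero. Then $d=1/2$ and $\mu_0(du)=\kappa\,du$ on $\mathbb R$.

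The rule $\lambda_1=1$, $\tau=e^{y_1^2/4}$ has $\mathrm E_0\tau=\sqrt2$ and $\int\mathrm E_u[1/\tau]\,du=2\sqrt\pi$. Hence $K\le2^{5/4}\sqrt{2\pi}\,\kappa$. When $p\sqrt s\to0$ and $pQ\to\infty$, the gain is therefore at least $(1-o(1))\sqrt s/(2^{5/4}\sqrt{2\pi}\,\kappa)$.

This guarantee carries over to the mean squared error cost of [3]. That cost replaces $\Lambda_i$ by $\Lambda_i+\sigma_\theta^{-2}$, which lowers the adaptive cost and leaves $J_U$ asymptotically unchanged. Evaluating [3, (20) and (30)] for mean squared error as $p\to0$ gives the same expression with $3\sqrt3$ in place of $2^{5/4}$. The improvement exceeds 3.3 dB.

## V. Conclusions and future work

Under Assumption 1 and the growth conditions of Theorem 1, the high-SNR gap to the oracle is determined by the amplitude law near zero. Extra steps cannot improve its order for steady returns, whereas every extra step does so for fluctuating returns.

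Several limits remain. Our policies are tuned to $p$ and $\mu$. Theorem 1 does not cover amplitudes bounded away from zero, and we have no closed form for $K$. Finally, the results concern the cost (2). For fluctuating returns this cost measures how well energy is concentrated and is not an estimation error, so a treatment of tracking error would be a natural next step.

## Appendix I. Regular rules

In the appendices, $c$ and $C$ are positive constants that may depend on $\epsilon$. Constants hidden in $O(\epsilon)$ do not.

Homogeneity gives $\mu_0\{|u|\le R\}=R^{2d}\mu_0\{|u|\le1\}\in(0,\infty)$. In particular, Gaussian functions are $\mu_0$-integrable. Since $q_g(u)\le|u|^2$ for every split, and $g_k=1/m$ is a split, we have $0<V<\infty$. Lemma 3 and (6) give $K\ge\int e^{-|u|^2/2}\mu_0(du)>0$.

We next regularize an arbitrary rule $\pi$. A look of energy $\lambda+\zeta$ can be split into conditionally independent looks of energies $\lambda$ and $\zeta$, by rotating the observation together with an independent standard Gaussian. For $\zeta,M>0$, define a rule $\pi'$ as follows.

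- At every step it takes a side look of energy $\zeta$. These looks form a vector $\tilde y=\sqrt\zeta u+\tilde n$.
- It also runs $\pi$, but stops $\pi$ before any look that would bring the look energy of $\pi$ above $M$.
- It names $\tau'=\min(\tau,M)+m\zeta+\zeta e^{|\tilde y|^2/8}$. If $\pi$ was stopped, $\min(\tau,M)$ is known to equal $M$.

The look energy of $\pi'$ is at most $M+m\zeta$. Gaussian integration gives $\mathrm E_0\tau'^2<\infty$ and

$$\mathrm E_0\tau'\le\mathrm E_0\tau+\big(m+(4/3)^{m/2}\big)\zeta,\qquad\mathrm E_u[1/\tau']\le\min\Big\{\mathrm E_u[1/\tau]+\frac1M,\ \frac{e^{-\zeta|u|^2/10}}{\zeta}\Big\}.\tag{13}$$

In particular, $K<\infty$. For $R\in(0,\infty]$, define

$$\mathcal L_R(\pi)=\mathrm E_0\tau+\frac1{(d+1)K}\int_{|u|\le R}\mathrm E_u[1/\tau]\,\mu_0(du).$$

If the product in (7) equals $K'$ for a rule, the minimum of $\mathcal L_\infty$ over its scalings is $\frac{d+2}{d+1}(K'/K)^{1/(d+2)}$. Hence $\inf\mathcal L_\infty=\frac{d+2}{d+1}$.

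*Lemma 5:* Let $\epsilon>0$.

(a) There is $R<\infty$ such that every rule satisfies $\mathcal L_R\ge(1-\epsilon)\frac{d+2}{d+1}$.

(b) There is a rule with a constant first look energy, bounded total look energy, $\mathrm E_0\tau=1$, $\mathrm E_0\tau^2<\infty$, $\mathrm E_u[1/\tau]\le Ce^{-c|u|^2}$, and $\int\mathrm E_u[1/\tau]\,\mu_0(du)\le(1+\epsilon)K$.

*Proof:* By (13), $\mathcal L_\infty(\pi')$ is at most $\mathcal L_R(\pi)$ plus

$$\big(m+(4/3)^{m/2}\big)\zeta+\frac1{(d+1)K}\Big(\frac{\mu_0\{|u|\le R\}}{M}+\int_{|u|>R}\frac{e^{-\zeta|u|^2/10}}{\zeta}\,\mu_0(du)\Big).$$

This remainder does not depend on $\pi$. Choosing $\zeta$, $R$, and $M$ in that order makes it arbitrarily small, which proves (a).

For (b), take a rule that nearly minimizes $\mathcal L_\infty$. Since $\mathcal L_\infty$ is an average over the seed, we may fix the seed, making the first look energy constant. Pass to $\pi'$, which still nearly minimizes $\mathcal L_\infty$ and so has $K'\le(1+\epsilon)K$. Then scale it to $\mathrm E_0\tau=1$. ∎

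## Appendix II. Proof of Theorem 1(a)

Let $F(x)$ be the expression in braces in (11), and let $x$ now denote its minimizer. Put

$$t=\frac{xs}{1-p},\qquad U=Kst^{-d-1},\qquad\bar\gamma=\frac p{(1-x)s}.$$

The definition of $\Delta$ and the condition $F'(x)=0$ give

$$\Delta=\frac{px}{1-x}+U,\qquad\frac{px}{(1-x)^2}=(d+1)U.\tag{14}$$

Evaluating $F$ at $s^{-d/(d+2)}$ shows that $\Delta\to0$. It follows that $px\to0$, $t\to\infty$, and $\bar\gamma t\le2\Delta\to0$. Fix $\epsilon\in(0,1/2]$.

### A. Converse

Apply (3) to any policy with $\gamma=N/((1-x)B)$. This gives

$$J-J_o=\sum_i\mathrm E\frac{(I_i-\gamma\Lambda_i)^2}{\Lambda_i}-\frac{x^2}{(1-x)^2}J_o.\tag{15}$$

Fix $i$ and condition on the other indicators. With probability $1-o(1)$, their sum is within $\epsilon pQ$ of $pQ$. On this event, $\gamma\ge(1-\epsilon)\bar\gamma$ when $I_i=0$, and $\gamma\le2\bar\gamma$ when $I_i=1$ and $pQ\ge2$.

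Use the rule of Lemma 2, and write it as a rule $\tilde\pi$ scaled by $t$. When $I_i=0$, the summand in (15) is $\gamma^2\tau$. When $I_i=1$, it is nonnegative and at least $1/\tau-4\bar\gamma$.

Take $R$ from Lemma 5(a) and keep only amplitudes with $|u|\le R/\sqrt t$. For large $s$, we have $\mu\ge(1-\epsilon)\mu_0$ on this ball. By (14),

$$(1-p)\bar\gamma^2t=\frac ps(d+1)U,\qquad pt^{-d-1}=\frac ps\,\frac UK.$$

The conditional expectation of the summand is therefore at least

$$\frac psU\Big[(1-\epsilon)^2(d+1)\mathcal L_R(\tilde\pi)-\frac{4\bar\gamma t}{K}\mu_0\{|u|\le R\}\Big]\ge\frac psU\big[(1-\epsilon)^3(d+2)-o(1)\big],$$

uniformly over policies.

By (4) and (14), the subtracted term in (15) is $(1+o(1))J_U\,x(d+1)U$. Summing over $i$ yields

$$J-J_o\ge J_U\big[(d+2)U-x(d+1)U-(O(\epsilon)+o(1))U\big].$$

By (14), $(d+2)U-x(d+1)U=\Delta$ and $U\le\Delta$. Letting $\epsilon\downarrow0$ proves the lower bound.

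### B. Achievability

Put $x_1=\min(x,1-\epsilon)$ and $t_1=x_1s/(1-p)$. Then $t_1\to\infty$ and $F(x_1)\le(1-\epsilon)^{-d-1}\Delta$.

Scale the rule of Lemma 5(b) by $t_1$. Splitting the amplitude integral at the radius $\delta$ of Assumption 1 gives

$$\mathrm E_\mu[1/\tau]\le(1+\epsilon)^2Kt_1^{-d-1}+Ct_1^{-1}e^{-c\delta^2t_1}=\big((1+\epsilon)^2+o(1)\big)Kt_1^{-d-1}.$$

Since $px_1\to0$, Lemma 4 applies for large $s$ with $x_1$ and a constant $M$. The last term of (9) is negligible, because $x_1^2/Q\le px_1/(pQ)=o(\Delta)$. Thus

$$J-J_o\le\big(1+O(\epsilon)+o(1)\big)J_U\Delta.$$

This policy has $H=\mathrm{Id}$ and a uniform first step. Letting $\epsilon\downarrow0$ completes the proof. ∎

## Appendix III. Proof of Theorem 1(b)

By homogeneity, every split satisfies $\mu_0\{q_g\le r\}\ge r^dV$ for all $r>0$. For a split $g$, define another split by $g_k^\epsilon=(1-\epsilon)g_k+\epsilon/m$. Then

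$$\{q_{g^\epsilon}\le(1-\epsilon)r\}\subset\{q_g\le r\}\cap\{|u|^2\le mr/\epsilon\}.\tag{16}$$

Note that $\eta\to\infty$, $e^{-\eta}=ps^{-d}$, and $a$ is of order $s$. Fix a small $\epsilon>0$.

### A. Converse

Use (3) with $\gamma=Z/B$. Fix $i$ and condition on the other indicators. With probability $1-o(1)$, their sum is within $Q^{2/3}$ of $pQ$. On this event, $\gamma a=(1+o(1))\sqrt{1-\nu}$ for either value of $I_i$.

Take the rule of Lemma 2, and put $a_+=(1+\epsilon)a$ and $\mathcal E=\{\tau>a_+\}$. The function $\tau\mapsto(\sqrt w-\gamma\tau)^2/\tau$ decreases up to $\sqrt w/\gamma$ and increases thereafter. The conditional expectation of the $i$th summand is therefore at least

$$\frac cs\,P_0(\mathcal E)+(1-O(\epsilon))\,p\,\frac\rho a\,P_\mu(\mathcal E^c).\tag{17}$$

If $P_0(\mathcal E)\ge\eta^{d+1}e^{-\eta}$, the first term exceeds $1/Q$ times the right side of (12) by a factor tending to infinity. We may thus assume $P_0(\mathcal E)<\eta^{d+1}e^{-\eta}$.

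We may also assume $\sum_k\lambda_k\le a_+$. Indeed, once a requested look would exceed that level, $\mathcal E$ is certain. The rule can then skip its remaining looks and name any total above $a_+$.

Let $W=\sum_k\lambda_ku_k^2$. Under $P_u$, the logarithm of (6) is at most $W/2+\sqrt W|n|$. Changing measure on $\{W\le2(1-\epsilon)\eta,\ |n|\le\eta^{1/4}\}$ gives

$$P_u\big(\mathcal E,\ W\le2(1-\epsilon)\eta\big)\le e^{(1-\epsilon)\eta+2\eta^{3/4}}P_0(\mathcal E)+\Pr(|n|>\eta^{1/4})=o(1),\tag{18}$$

uniformly in $u$ and in the rule.

Put $r=2(1-\epsilon)\eta/a_+$, which tends to zero, and $\mathcal B=\{|u|^2\le mr/\epsilon\}$. For fixed noise and seed, $g_k=\lambda_k/a_+$ is a split, viewed as a function of $u$. The condition $W\le2(1-\epsilon)\eta$ then reads $q_g(u)\le r$. By (16) and Fubini's theorem,

$$\int_{\mathcal B}P_u\big(W\le2(1-\epsilon)\eta\big)\,\mu_0(du)\ge(1-\epsilon)^dr^dV.$$

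Also $\mu_0(\mathcal B)=O(r^d)$, and eventually $\mu\ge(1-\epsilon)\mu_0$ on $\mathcal B$. Together with (18), this gives

$$P_\mu(\mathcal E^c)\ge\big((1-\epsilon)^{d+1}V-o(1)\big)r^d.$$

Substitute this into (17), sum over $i$, and let $\epsilon\downarrow0$.

### B. Achievability

We first show that $V$ is approached by continuous splits that are bounded below. Take a nearly optimal split $g$ and write $g_k=f_k\prod_{j<k}(1-f_j)$, with Borel functions $f_k(u_1,\dots,u_{k-1})\in[0,1]$. Each $f_k$ is a $\mu_0$-almost everywhere limit of continuous $[0,1]$-valued functions of the same variables. This follows from density in $L^1$ of the corresponding marginal of a finite measure equivalent to $\mu_0$.

We obtain continuous splits $g^{(j)}\to g$ almost everywhere. By (16) and the reverse Fatou lemma on a fixed ball,

$$\limsup_j\mu_0\{q_{(g^{(j)})^\epsilon}\le1-\epsilon\}\le\mu_0\{q_g\le1\}.$$

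Rescaling the arguments by $\sqrt{1-\epsilon}$ gives a continuous split, again called $g$, with $g_k\ge c_0>0$ and $\mu_0\{q_g\le1\}\le(1+O(\epsilon))V$.

Run Algorithm 2 with this split, and let $b$ and $r$ be as in Section III-B. An empty cell has $y=n$, so its false alarm probability is $\Pr(\chi_m^2>b)\le Ce^{-\eta}$.

Now consider a target with amplitude $u=\sqrt rv$. Fix $v$ and $n$. Since $b\to\infty$, induction on $k$ gives $\hat v_k\to v_k$, and hence $|y|^2/b\to q_g(v)$. A miss forces

$$|n|\ge\sqrt b\,(\sqrt{c_0}\,|v|-1).\tag{19}$$

For $b\ge1$, the miss probability is thus at most $\Pr(|n|\ge\sqrt{c_0}|v|-1)$, which is $\mu_0$-integrable in $v$. By the reverse Fatou lemma, amplitudes with $|u|\le\delta$ contribute at most $(1+O(\epsilon)+o(1))Vr^d$ to the miss probability. Because $b=o(s)$, (19) shows that amplitudes with $|u|>\delta$ contribute at most $Ce^{-cs}=o(r^d)$.

Suppose Step 3 makes its first choice. Then (3) with $\gamma=\hat Z/B$ bounds the realized excess over the oracle by

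$$\sum_i\frac{(\sqrt{w_i}-\sqrt{\hat w_i})^2}{\Lambda_i}\le\frac\rho{a_-}\,\#\{i:\hat w_i\ne w_i\}.$$

The variables $\sqrt{\hat w_i}$ are i.i.d. and bounded, with mean at most $z+o(1)$. By Hoeffding's inequality, the second choice has probability at most $e^{-cQ}$. Its cost is at most $Q/s$. Therefore

$$J-J_o\le\frac{Q\rho}{a_-}\Big[(1+O(\epsilon)+o(1))\,pVr^d+Ce^{-\eta}\Big]+\frac Qs\,e^{-cQ}.$$

Here $e^{-cQ}=o(e^{-\eta})$ and $e^{-\eta}=o(pr^d)$. The policy has $H=\mathrm{Id}$ and a uniform first step. Letting $\epsilon\downarrow0$ proves (12). ∎

## Appendix IV. Proof of Proposition 1

For steady returns, $q_g(\xi,\dots,\xi)\le\xi^2$, with equality when $g_k=1/m$. Hence $V=\int_0^1\kappa\xi^{\beta-1}d\xi=\kappa/\beta$.

For fluctuating returns, (16) allows us to restrict to strictly positive splits. Make the triangular substitution $v_k=\sqrt{g_k}\,u_k$, one coordinate at a time. The arithmetic–geometric mean inequality gives

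$$\mu_0\{q_g\le1\}=\int_{|v|\le1}\prod_kg_k^{-\beta/2}\,\mu_0(dv)\ge m^d\mu_0\{|v|\le1\},$$

with equality when $g_k=1/m$. The Dirichlet integral $\mu_0\{|v|\le1\}=\kappa\Gamma(\beta/2)^m/(2^m\Gamma(d+1))$ now gives $V$.

Integrating (6) against $\mu_0$ yields

$$\int\mathrm E_u[1/\tau]\,\mu_0(du)=\kappa\,\mathrm E_0\Big[\frac1\tau\prod_k\lambda_k^{-\beta/2}\psi(y_k)\Big].$$

Normalize $\mathrm E_0\tau=1$. The lower bound on $K$ follows from $\prod_k\lambda_k^{-\beta/2}\ge(m/\tau)^d$, the inequality $1/\tau\ge e^{1-\tau}$, and Jensen's inequality. For the upper bound, take

$$\lambda_k=\frac d{(d+1)m},\qquad\tau=\frac d{d+1}+\frac1{d+1}\prod_k\frac{\sqrt{\psi(y_k)}}{\mathrm E\sqrt{\psi(n_1)}}.$$

Bound $\tau$ below by its second term and use $(1+1/d)^d\le e$. ∎

## Appendix V. Proof of Theorem 2

Restricting $\theta$ to a bounded set in the definition of $L_\lambda$ shows that $0\le D(\lambda)\le C(1+\lambda)$. Thus $\bar D$ is finite, nondecreasing, and continuous on $(0,\infty)$. It is positive there because $\theta\ne0$.

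### A. Converse

Apply Lemma 2, including a uniformly chosen cell and the other indicators in the seed. This gives a rule with $J=Qp\,\mathrm E_\mu[1/\tau]$ and $\mathrm E_0\tau\le s/(1-p)$. Its likelihood ratio is $L=\prod_kL_{\lambda_k}(y_k)$, and

$$-\mathrm E_0\ln L=\sum_k\mathrm E_0D(\lambda_k)\le m\bar D(\mathrm E_0\tau/m).$$

Lemma 3 and (4) now give

$$\frac{J_T}{J_U}\ge\max\Big\{p,\ (1-p)\exp\Big[-m\bar D\Big(\frac s{(1-p)m}\Big)\Big]\Big\}.$$

Since $p\to0$, this is the required bound.

### B. Achievability

Write $D_0=\bar D(\lambda_0)$ and fix a small $\epsilon>0$. Some mixture of two energies has mean $\lambda_0$ and mean divergence at least $D_0-\epsilon$. Use these energies, in rounded proportions, for the first $m_1=\lfloor(1-3\epsilon)m\rfloor$ looks. Let $L^{(1)}$ be their likelihood ratio.

If $\ln L^{(1)}\le-m_1(D_0-2\epsilon)$, stop and let $\tau$ be the energy used. An empty cell stops with probability $1-o(1)$, by the law of large numbers. A target stops with probability at most $e^{-m_1(D_0-2\epsilon)}$, by change of measure.

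Otherwise, take the remaining $m_2\ge3\epsilon m$ looks at a fixed energy $\lambda^*$, with likelihood ratio $L^{(2)}$. Let $\tau$ be the total look energy plus $\sqrt{L^{(2)}}$.

To choose $\lambda^*$, put $\phi(\lambda)=\mathrm E\sqrt{L_\lambda(n_1)}$. Apply the Cauchy–Schwarz inequality on $\{|y|\le\lambda^{1/4}\}$ and on its complement. Since $\theta$ has no atom at zero, this shows that $\phi(\lambda)\to0$ as $\lambda\to\infty$. Choose $\lambda^*$ with $\phi(\lambda^*)^{3\epsilon}\le e^{-D_0}$. For large $T$ the first $m_1$ looks use energy at least 1, so

$$\mathrm E_\mu[1/\tau]\le e^{-m_1(D_0-2\epsilon)}+\phi(\lambda^*)^{m_2}\le2e^{-m_1(D_0-2\epsilon)}.$$

The look energy is $O(s)$. Since $L^{(2)}$ has conditional mean 1 under $P_0$, we also have $\mathrm E_0\tau=(1-3\epsilon+o(1))s$ and $\mathrm E_0\tau^2=O(s^2)$. Lemma 4 therefore applies with $x=1-\epsilon$ and a constant $M$. As $1/Q\le p$, it gives

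$$J_T/J_U\le Cp+2s\,e^{-m_1(D_0-2\epsilon)}.$$

Take logarithms, divide by $T$, and let $T\to\infty$ and then $\epsilon\downarrow0$. ∎
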